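# Exact Iteration Exponents for Stochastic Compositional Gradient Descent via Joint Argument Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic compositional gradient descent (SCGD) and its corrected variant (SCSC) are the basic methods for minimizing a composition of two expectations. On smooth convex problems with $n$ samples per level, they are known to reach the optimal excess risk $O(n^{-1/2})$ after $n^{7/2}$ and $n^{5/2}$ iterations, respectively. Whether $O(n)$ iterations suffice has remained open. We settle this question for constant step sizes and find the exact exponents. For both algorithms, $n^{5/4}$ iterations suffice in fixed dimension, and $n^{13/8}$ suffice for a dimension-free guarantee. Both counts are necessary up to logarithmic factors, so linear time is impossible. The upper bounds rest on an idea from bilevel optimization: the iterate and the warm-started inner variable form one state, whose argument stability can be bounded.

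## 1 Introduction

This paper concerns the stochastic compositional problem

$$\min_{x\in X}\;F(x)=f(g(x)),\qquad f=\mathbb E_\nu f_\nu,\quad g=\mathbb E_\omega g_\omega, \tag{1}$$

where $X\subset\mathbb R^p$, $g_\omega:X\to\mathbb R^d$ and $f_\nu:\mathbb R^d\to\mathbb R$. The learner receives $n$ samples of $\nu$ and $m$ samples of $\omega$.

Problem (1) arises in policy evaluation, risk-averse learning and distributionally robust optimization. SCGD (Wang et al., 2017) and SCSC (Chen et al., 2021) solve it by tracking $g(x)$ with a moving average that is never reset.

Yang et al. (2024) gave the first generalization analysis of these methods. For convex problems, they obtained excess risk $O(n^{-1/2}+m^{-1/2})$ after $\max\{n,m\}^{7/2}$ iterations of SCGD or $\max\{n,m\}^{5/2}$ iterations of SCSC. Their work leaves open whether a linear number of iterations is enough, as it is for ordinary SGD. Pan et al. (2024) obtained the exponent $5/2$ for recursive-momentum methods. Chen et al. (2024) sharpened the generalization-gap bounds and treated derivative-free variants. Zhang and Lan (2020) achieved optimal oracle complexity with a different method, using fresh samples and convexity of every layer. We know of no earlier superlinear lower bound for this question.

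Our starting point is the work of Zhang et al. (2024) on bilevel SGD. They avoid reinitializing the inner variable by bounding the on-average argument stability (Lei and Ying, 2020) of the outer and inner variables together. Such bounds can grow exponentially with time. We observe that this growth is harmless when a moving average forgets at a faster rate. Our contributions are as follows.

- We prove a joint stability bound for SCGD and SCSC and use it to decouple the iterate from the samples held in the moving average.
- We lower the iteration exponents $7/2$ and $5/2$ to $13/8$, and to $5/4$ in fixed dimension.
- We show that no choice of constant step sizes improves either exponent.

Our analysis differs from the closest work, Yang et al. (2024), in three respects.

- *Tracking error.* With averaging weight $\beta$, they pay for a tracking error of order $\sqrt\beta$. We absorb most of it into a random convex surrogate and pay only $\beta$.
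- *Role of stability.* We apply stability to the algorithm's own draws as well as to the training set. It therefore improves the optimization error too.
- *Conditions.* Our upper bounds assume that the inner Jacobians are Lipschitz, as in Chen et al. (2021), whereas Yang et al. assume smoothness of the composition. Our hard instances satisfy both sets of conditions on $X$.

| Result | SCGD | SCSC |
|---|---|---|
| Yang et al. (2024), dimension-free | $O(n^{7/2})$ | $O(n^{5/2})$ |
| Theorems 3 and 4, dimension-free | $\widetilde\Theta(n^{13/8})$ | $\widetilde\Theta(n^{13/8})$ |
| Theorems 3 and 4, fixed $p\ge2$ | $\widetilde\Theta(n^{5/4})$ | $\widetilde\Theta(n^{5/4})$ |

*Table 1: Iterations for excess risk $O(n^{-1/2})$ when $m=n$.*

## 2 Problem Formulation

The training set $S$ consists of independent samples $\nu_1,\dots,\nu_n$ and $\omega_1,\dots,\omega_m$. Let $f_S$ and $g_S$ be the empirical means. Put $F_S=f_S\circ g_S$ and $N=\min\{n,m\}$.

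Fix step sizes $\eta>0$ and $\beta\in(0,1]$ and a horizon $T$, and write $\rho=1-\beta$ and $\tau=\eta T$. The algorithms start from $x_0=x_1\in X$ and $y_0$. At step $t\ge1$ they draw $f_t$ and $g_t$ from $S$, independently and uniformly with replacement, and set

$$
\begin{aligned}
y_t&=\rho y_{t-1}+\beta g_t(x_t)+\theta\rho\,\big(g_t(x_t)-g_t(x_{t-1})\big),\\
x_{t+1}&=\Pi_X(x_t-\eta d_t),\qquad d_t=Dg_t(x_t)^\top\nabla f_t(y_t).
\end{aligned}\tag{2}
$$

Here $D$ is the Jacobian, $\theta=0$ gives SCGD, and $\theta=1$ gives SCSC. The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$, and its excess risk is $\mathcal E=\mathbb EF(\bar x)-\min_XF$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$.

**Definition 1 (Argument stability).** Let $U$ depend on independent variables $Z_1,Z_2,\dots$, and possibly on other independent randomness. Let $U^{(s)}$ be its value after $Z_s$ is replaced by an independent copy. The stability of $U$ at $s$ is $\|U-U^{(s)}\|_2$.

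Averaging the squares over $s$ gives the $\ell_2$ on-average argument stability of Lei and Ying (2020). We will need weighted averages.

**Assumption 1 (Outer functions).** Each $f_\nu$ is $L$-Lipschitz and has an $L$-Lipschitz gradient.

Additive constants affect neither (2) nor $\mathcal E$, so we normalize $f_\nu(0)=0$.

**Assumption 2 (Inner functions).** The set $X$ is compact and convex, with nonempty interior and diameter at most $L$. On $X$, each $g_\omega$ and each $Dg_\omega$ is bounded by $L$ and $L$-Lipschitz. Also $\|y_0\|\le L$.

**Assumption 3 (Convexity).** The function $f_\nu\circ G$ is convex on $X$ for every $\nu$ and every finite convex combination $G$ of the maps $g_\omega$.

**Remark 1.** Assumption 3 is the hypothesis of Yang et al. (2024) that $f_\nu\circ g_S$ is convex, imposed for all sample sizes. It makes $F_S$ convex, and also $F$ by the law of large numbers. It allows nonconvex outer functions, as in $\log\mathbb E_\omega e^{\ell_\omega(x)}$ with convex $\ell_\omega$.

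In the upper bounds, $C$ denotes a constant that depends only on $L$.

## 3 Relating Generalization to Argument Stability

Let $\mathbb E_s$ denote integration over $Z_s$ alone. The following lemma is a weighted form of a known second-moment argument (Feldman and Vondrák, 2018; Bousquet et al., 2020; Lei, 2023).

**Lemma 1.** Let random vectors $a_s$ satisfy $\|\mathbb E_sa_s\|_2\le\gamma_s$ and $\|a_s-a_s^{(k)}\|_2\le\gamma_k$ for $k\ne s$. Then, for weights $\alpha_s\ge0$,

$$\Big\|\sum_s\alpha_sa_s\Big\|_2\le\Big(\sum_s\alpha_s^2\|a_s\|_2^2\Big)^{1/2}+2\sum_s\alpha_s\gamma_s .$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $z\in X$ have stability at most $\gamma$ at each of the $n+m$ training samples. Then every random $x\in X$ satisfies

$$\mathbb E|F(x)-F_S(x)|\le C\big(N^{-1/2}+\gamma+\|x-z\|_2^2\big).$$

**Remark 2.** The distance enters quadratically. For the optimal rate, the iterates need only stay within $N^{-1/4}$ of a stable sequence.

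## 4 Stability Analysis for SCGD and SCSC

Throughout this section, Assumptions 1–3 hold, $\theta\in\{0,1\}$, and

$$\beta\le\beta_0,\qquad \eta\le\beta^{3/2},\qquad \tau\ge1, \tag{3}$$

where $\beta_0>0$ is a small constant depending only on $L$.

### 4.1 Joint Stability of the Iterate and the Tracker

**Theorem 2.** Fix $S$, and let the superscript $(s)$ indicate that $g_s$ is redrawn. For $s\le t$,

$$\|x_t-x_t^{(s)}\|_2\le C\eta\, e^{\beta(t-s)/2},\qquad \|y_t-y_t^{(s)}\|_2\le C\beta\, e^{\beta(t-s)/2}.$$

**Remark 3.** At time $t$, the moving average gives draw $s$ the weight $\alpha_{ts}=\beta\rho^{t-s}$. These weights decay faster than the bounds grow:

$$\sum_{s\le t}\alpha_{ts}e^{\beta(t-s)/2}\le3. \tag{4}$$

Hence the weighted on-average stability is $O(\eta)$ for $x_t$ and $O(\beta)$ for $y_t$, uniformly in time.

### 4.2 Optimization Error and Excess Risk

**Theorem 3.**

(I) For every $S$, $\ \frac1T\sum_{t\le T}\mathbb E[F_S(x_t)\mid S]-\min_XF_S\le C(\tau^{-1}+\beta)$.

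(II) $\mathcal E\le C(\tau^{-1}+\beta+\sqrt{p/N})$. In particular, $\beta=N^{-1/2}$, $\eta=N^{-3/4}$ and $T=\lceil N^{5/4}\rceil$ give $\mathcal E=O(\sqrt{p/N})$.

(III) $\mathcal E\le C(\tau^{-1}+\tau/N+\beta^2\tau^2)$. In particular, $\beta=N^{-3/4}$, $\eta=N^{-9/8}$ and $T=\lceil N^{13/8}\rceil$ give $\mathcal E=O(N^{-1/2})$ in every dimension.

**Remark 4.** Part (I) gives the optimization rate $T^{-2/5}$. Wang et al. (2017), assuming convexity of the objective only, obtain $T^{-1/4}$ for SCGD and $T^{-2/7}$ for an accelerated variant. Convex surrogates with second-order bias were used for independent mini-batches by Hu et al. (2020). Here the "batch" consists of past draws on which the iterate depends, and Theorem 2 controls that dependence.

## 5 Matching Lower Bounds

An *instance* is a problem and an initialization satisfying Assumptions 1–3 with $L=L_0$, a sufficiently large absolute constant.

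**Theorem 4.** For every $K\ge1$ there are $c>0$ and $n_0$ with the following property. Let $m=n\ge n_0$, and fix either algorithm and any $(\eta,\beta,T)$.

(I) If $\mathcal E\le K/\sqrt n$ on all instances with $p\le2$ and $d\le4$, then $T\ge c\,n^{5/4}/\log n$.

(II) If $\mathcal E\le K/\sqrt n$ on all instances, then $T\ge c\,n^{13/8}/\log^{7/2}n$.

**Remark 5.** Assumption 3 constrains $f_\nu$ only at points of the form $G(x)$. The update can nevertheless feel a hidden potential, with slope about $\eta/\sqrt\beta$, that is absent from both $F$ and $F_S$. In (I) this potential traps the iterate. In (II) it steers the iterate in a direction that overfits, and a second construction does the same using the bias of order $\beta$. Sarkar and Aggarwal (2026) study related effects of tracking error in two-timescale stochastic approximation.

**Remark 6.** Part (II) uses exponentially many candidate bad directions, as in Feldman (2016). It records the sample in the iterate, as in Koren et al. (2022) and Schliserman et al. (2024). Here the compositions are convex and $O(1)$-smooth, and the overfitting is caused by the tracker.

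## 6 Conclusion

Joint argument stability yields the exact iteration exponents of SCGD and SCSC on smooth convex problems: $5/4$ in fixed dimension and $13/8$ without dimension dependence. The lower bounds concern these two algorithms with constant step sizes, the setting of the guarantees of Yang et al. (2024). They do not cover varying step sizes or other methods, and logarithmic gaps remain.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** The operators $Q_s=I-\mathbb E_s$ are commuting orthogonal projections on $L^2$. Jensen's inequality gives $\|Q_ka_s\|_2\le\gamma_k$ for $k\ne s$. Hence

$$\mathbb E\langle Q_sa_s,Q_ka_k\rangle=\mathbb E\langle Q_sQ_ka_s,Q_sQ_ka_k\rangle\le\gamma_k\gamma_s .$$

It follows that $\|\sum\alpha_sQ_sa_s\|_2^2\le\sum\alpha_s^2\|a_s\|_2^2+(\sum\alpha_s\gamma_s)^2$. The remaining part satisfies $\|\sum\alpha_s\mathbb E_sa_s\|_2\le\sum\alpha_s\gamma_s$. ∎

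We verify the first hypothesis of Lemma 1 as follows. Suppose $h(x;Z_s)$ is $C$-Lipschitz in $x$ and has mean zero for each fixed $x$. Since $U^{(s)}$ does not depend on $Z_s$, we have $\mathbb E_sh(U^{(s)};Z_s)=0$. Therefore

$$\|\mathbb E_sh(U;Z_s)\|_2\le C\|U-U^{(s)}\|_2. \tag{5}$$

**Proof of Theorem 1.** We may assume $\gamma\le L$. Apply Lemma 1 and (5), with uniform weights, to the centered versions of

$$g_\omega(z),\qquad Dg_\omega(z)^\top\nabla f(g(z)),\qquad f_\nu(g(z)),\qquad \nabla f_\nu(g(z)).$$

Each empirical mean is within $C(N^{-1/2}+\gamma)$ of its population counterpart in $\|\cdot\|_2$. For $H=F_S-F$ we have

$$H=[f_S(g_S)-f_S(g)]+[f_S(g)-f(g)],$$

$$\nabla H=Dg_S^\top[\nabla f_S(g_S)-\nabla f_S(g)]+Dg_S^\top[\nabla f_S(g)-\nabla f(g)]+(Dg_S-Dg)^\top\nabla f(g).$$

Thus $\|H(z)\|_2+\|\nabla H(z)\|_2\le C(N^{-1/2}+\gamma)$. Smoothness gives $|H(x)|\le|H(z)|+\|\nabla H(z)\|^2+C\|x-z\|^2$. Taking expectations finishes the proof. ∎

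## Appendix B. Proofs for Section 4

Expectations are conditional on $S$ until the proof of Theorem 3(II). Put $\xi_t=g_t-g_S$ and $e_t=y_t-g_S(x_t)$. We always have $\|x_{t+1}-x_t\|\le C\eta$. By (3), $\eta/\beta\le\sqrt\beta$ and $\eta/\sqrt\beta\le\beta$.

### B.1 Proof of Theorem 2

Primes denote the run with $g_s$ redrawn. Let $u_t=x_t-x_t'$ and $v_t=e_t-e_t'$. Then $u_s=0$, $\|u_{s+1}\|\le C\eta$ and $\|v_s\|+\|v_{s+1}\|\le C\beta$. For $t>s$, the difference $q_t=d_t-d_t'$ satisfies $\|q_t\|\le C(\|u_t\|+\|v_t\|)$. We claim that

$$\|u_t\|_2+\|v_t\|_2\le C\beta e^{\beta(t-s)/2}. \tag{6}$$

For SCGD, (2) shows that $\max\{\|u_t\|,\|y_t-y_t'\|/L\}$ grows by a factor of at most $1+C\eta\le e^{\beta/2}$ at each step $t>s$. This proves (6).

For SCSC, firm nonexpansiveness of $\Pi_X$ gives

$$\|u_{t+1}\|^2+\|u_t-\eta q_t-u_{t+1}\|^2\le\|u_t-\eta q_t\|^2.$$

Consequently, for $t>s$,

$$\|u_{t+1}\|^2+\tfrac12\|u_{t+1}-u_t\|^2\le\|u_t\|^2+C\eta(\|u_t\|^2+\|v_t\|^2).$$

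The tracking error obeys

$$e_{t+1}=\rho e_t+[\xi_{t+1}(x_{t+1})-\xi_{t+1}(x_t)]+\beta\xi_{t+1}(x_t).$$

So $v_{t+1}-\rho v_t$ has mean zero given the past of both runs. Writing the bracket as an integral of $D\xi_{t+1}$ along a segment shows that $\|v_{t+1}-\rho v_t\|\le C\|u_{t+1}-u_t\|+C\beta\|u_t\|$. Hence, for a constant $C_1$,

$$\|v_{t+1}\|_2^2\le\|v_t\|_2^2+C_1\|u_{t+1}-u_t\|_2^2+C\beta^2\|u_t\|_2^2.$$

The potential $\|u_t\|_2^2+\|v_t\|_2^2/(2C_1)$ therefore grows by a factor of at most $1+C(\eta+\beta^2)\le e^\beta$ per step. This proves (6).

The bound for $y_t$ follows from (6). The bound for $x_t$ follows from $\|u_t\|_2\le C\eta+\eta\sum_{s<k<t}\|q_k\|_2$ by summing a geometric series. ∎

### B.2 Decoupling

Define

$$G_t=\rho^tg_S+\sum_{s=1}^t\alpha_{ts}g_s=g_S+\sum_{s=1}^t\alpha_{ts}\xi_s,\qquad \Phi_t=f_S\circ G_t.$$

Each $\Phi_t$ is convex and $C$-smooth on $X$. Define also

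$$\Lambda_t=\sum_{s=1}^t\alpha_{ts}\|x_t-x_s\|_2,\qquad b_t=\beta+\rho^t+\Lambda_t.$$

**Lemma 2.**

(I) $\|y_t-G_t(x_t)\|_2\le Cb_t$ and $\|e_t\|_2\le C(\sqrt\beta+\rho^t)$.

(II) $|\mathbb E[\Phi_t(x)-F_S(x)]|\le C\beta$, both for $x=x_t$ and for deterministic $x$.

(III) Let $z\in X$ depend only on the inner draws, with stability at most $C\eta$ at each of them. Then

$$|\mathbb E\langle d_t-\nabla\Phi_t(x_t),x_t-z\rangle|\le C(b_t\|x_t-z\|_2+\eta).$$

*Proof.* (I) Unrolling (2) gives

$$y_t-G_t(x_t)=O(\rho^t)+\sum_s\alpha_{ts}[\xi_s(x_s)-\xi_s(x_t)]+R_t,$$

where

$$R_t=\begin{cases}\sum_s\alpha_{ts}[g_S(x_s)-g_S(x_t)]&\text{for SCGD},\\ \sum_s\rho^{t-s+1}[\xi_s(x_s)-\xi_s(x_{s-1})]&\text{for SCSC}.\end{cases}$$

For SCGD, $\|R_t\|_2\le C\Lambda_t$. For SCSC the summands are martingale differences, so $\|R_t\|_2\le C\eta/\sqrt\beta\le C\beta$.

Apply Lemma 1 to $a_s=\xi_s(x_s)-\xi_s(x_t)$. We have $\|a_s\|\le C\eta(t-s)$. By Theorem 2 and (5), we may take $\gamma_s=C\eta e^{\beta(t-s)/2}$. Using (4), the middle sum has norm at most $C(\eta/\sqrt\beta+\eta)\le C\beta$. This proves the first bound.

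The same argument with $a_s=\xi_s(x_t)$ gives

$$\|G_t(x_t)-g_S(x_t)\|_2\le C\sqrt\beta. \tag{7}$$

The bound on $e_t$ follows, because $\Lambda_t\le C\eta/\beta\le C\sqrt\beta$.

(II) By Taylor's theorem,

$$\Phi_t(x)-F_S(x)=\sum_s\alpha_{ts}\langle\nabla f_S(g_S(x)),\xi_s(x)\rangle+O(\|G_t(x)-g_S(x)\|^2).$$

At $x=x_t$, the sum has expectation $O(\eta)$ by (4), (5) and Theorem 2. The remainder has expectation $O(\beta)$ by (7). For deterministic $x$, both claims follow from independence.

(III) The draw $f_t$ is independent of $(x_t,y_t,z)$ and the inner draws, so we may replace it by $f_S$. By (I), replacing $\nabla f_S(G_t(x_t))$ by $\nabla f_S(y_t)$ inside $\nabla\Phi_t(x_t)$ costs at most $Cb_t\|x_t-z\|_2$. What remains is $\mathbb E[h_t-\sum_s\alpha_{ts}h_s]$, where

$$h_s=\langle D\xi_s(x_t)^\top\nabla f_S(y_t),\,x_t-z\rangle.$$

If $(x_t,y_t,z)$ is replaced by $(x_t^{(s)},y_t^{(s)},z^{(s)})$ while $\xi_s$ is kept, then $h_s$ has mean zero. Theorem 2 and Cauchy–Schwarz therefore give

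$$|\mathbb Eh_s|\le Ce^{\beta(t-s)/2}(\beta\|x_t-z\|_2+\eta).$$

Now sum using (4). ∎

### B.3 The Accumulated Lag

Let $\Delta_t=\mathbb EF_S(x_t)-\min F_S\in[0,C]$ and $U=1+\eta\sum_{t\le T}\Delta_t$.

**Lemma 3.** $\eta\sum_{t\le T}\Lambda_t\le C(\beta\tau+\beta^{1/2}\tau^{1/4}U^{1/2})$.

*Proof.* For the analysis, continue the algorithm beyond time $T$. The direction $d_k$ is within $C\|e_k\|$ of $Dg_k(x_k)^\top\nabla f_k(g_S(x_k))$, whose mean given the past is $\nabla F_S(x_k)$. Expanding the squared distance to $x_s$ and using convexity gives

$$\|x_{s+j}-x_s\|_2^2\le\sum_{i=0}^{j-1}\Big[2\eta(\Delta_s-\Delta_{s+i})+C\eta\|e_{s+i}\|_2\|x_{s+i}-x_s\|_2+C\eta^2\Big]. \tag{8}$$

Set $\phi_s=\sqrt{1+\eta s}$ for $s\ge1$, and $\phi_s=0$ otherwise. All sums over $s$ below run from $1$ to $T$. We have

$$P:=\sum_s\phi_s\le C\tau^{3/2}/\eta,\qquad \sum_s\phi_s^{-1}\le C\tau^{1/2}/\eta.$$

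Since $\phi_s-\phi_{s-i}\le\eta i/2+\mathbf 1_{s\le i}$,

$$\sum_s\phi_s(\Delta_s-\Delta_{s+i})\le\sum_s(\phi_s-\phi_{s-i})\Delta_s\le CiU.$$

Lemma 2(I) gives $\sum_s\phi_s\|e_{s+i}\|_2^2\le C(\beta P+1/\beta)$.

Let $M_j^2=\max_{i\le j}\sum_s\phi_s\|x_{s+i}-x_s\|_2^2$. Summing (8) with weights $\phi_s$ and applying Cauchy–Schwarz gives

$$M_j^2\le C\big[\eta j^2U+\eta j(\beta P+1/\beta)^{1/2}M_j+\eta^2jP\big].$$

Thus $M_j^2\le C[\eta j^2U+\eta^2(\beta j^2+j)P]$. Using $\eta^2\le\beta^3$, we obtain

$$\sum_{j\ge0}\beta\rho^jM_j^2\le C(\beta U+\beta^2\tau^{3/2})/\eta.$$

Finally, Cauchy–Schwarz gives $(\sum_{t\le T}\Lambda_t)^2\le(\sum_s\phi_s^{-1})\sum_j\beta\rho^jM_j^2$, which proves the lemma. ∎

### B.4 Proof of Theorem 3

(I) Let $z$ minimize $F_S$. Expanding $\|x_{t+1}-z\|^2$ and telescoping gives $\eta\sum_t\mathbb E\langle d_t,x_t-z\rangle\le C(1+\eta\tau)$. Lemma 2 and convexity of $\Phi_t$ give $\mathbb E\langle d_t,x_t-z\rangle\ge\Delta_t-Cb_t$. By Lemma 3,

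$$U\le C\big(1+\beta\tau+\beta^{1/2}\tau^{1/4}U^{1/2}\big).$$

Hence $U\le C(1+\beta\tau)$, which is (I). Substituting this into Lemma 3 also gives

$$\eta\sum_{t\le T}b_t\le C(\beta\tau+\beta^{1/2}\tau^{1/4}). \tag{9}$$

(II) The processes $\sqrt n(f_S-f)(g(x))$ and $\sqrt m(g_S-g)(x)$ have sub-Gaussian increments of scale $C\|x-x'\|$. This follows from Hoeffding's inequality and its Hilbert-space form (Pinelis, 1994). Dudley's entropy bound gives $\mathbb E\sup_X|F-F_S|\le C\sqrt{p/N}$. Combine this with (I).

(III) Define $z_1=x_1$ and $z_{t+1}=\Pi_X(z_t-\eta\nabla\Phi_t(z_t))$. These steps are nonexpansive, as in Hardt et al. (2016): after mollification in the interior of $X$, the Hessian of $\Phi_t$ lies between $0$ and $CI$.

Redrawing $g_s$ changes $\nabla\Phi_k$ by at most $C\alpha_{ks}$, so $\|z_t-z_t^{(s)}\|\le C\eta$. Put $D_t=\|x_t-z_t\|_2$. Lemma 2(III) and monotonicity of $\nabla\Phi_t$ give

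$$D_{t+1}^2\le D_t^2+C\eta b_tD_t+C\eta^2.$$

By (9), $\eta\le\beta^{3/2}$ and Young's inequality,

$$\max_{t\le T}D_t^2\le C(\beta^2\tau^2+\beta\sqrt\tau+\eta\tau)\le C(\beta^2\tau^2+\tau^{-1}).$$

Next, replace one training sample and keep the drawn indices fixed. Replacing $\nu_i$ moves $z_t$ by at most $C\tau/n$. Replacing $\omega_j$ changes $\nabla\Phi_k$ by at most $C$ times the weight of sample $j$ in $G_k$. These weights sum over $k\le T$ to at most $T/m+B_j$, where $B_j\sim\mathrm{Bin}(T,1/m)$ counts the draws of $j$. So $z_t$ has stability at most

$$C\eta\big(T/N+\sqrt{T/N}\big)\le C(\tau/N+\eta).$$

Apply Theorem 1 to the pair $(x_t,z_t)$, and again with $x=z$ a fixed minimizer of $F$. Together with (I) and convexity of $F$, this gives

$$\mathcal E\le C(\tau^{-1}+\beta+N^{-1/2}+\tau/N+\beta^2\tau^2).$$

The claim follows from $\beta\le\beta^2\tau^2+\tau^{-1}$ and $N^{-1/2}\le\tau^{-1}+\tau/N$. ∎

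## Appendix C. Proof of Theorem 4

Assume that $n$ is large. We may also assume $T\le n^2$, since otherwise there is nothing to prove. Constants $c,C$ may now depend on $K$, but the regularity constants of all instances are absolute. Every instance starts at $x_0=x_1=0$ and $y_0=g(0)$.

The outer sample $\nu$ is a uniform sign. The inner sample contains a uniform sign $\epsilon$ and, when needed, an independent label. In this appendix, $\nu_t$ and $\epsilon_t$ are the signs drawn at step $t$. "With high probability" means with probability $1-o(1)$.

### C.1 Preliminary Restrictions

**Lemma 4.** The hypothesis of (I) implies $\tau\ge c\sqrt n$ and $\eta,\beta\le C/\sqrt n$.

*Proof.* We use three instances on $X=[0,1]$.

First take $g(x)=x$ and $f(u)=-\gamma u$. The choice $\gamma=1$ rules out $T=1$. With $\gamma=\min\{1,1/(2\tau)\}$, all iterates are at most $1/2$. So $\mathcal E\ge\gamma/2$, which bounds $\tau$.

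Next take $g(x)=x$ and $f_\nu(u)=(\nu+\frac12)u$. Whenever $\nu_t=-1$, we have $x_{t+1}\ge\min\{1,\eta/2\}$. So $\mathcal E\ge\frac18\min\{1,\eta/2\}$, which bounds $\eta$.

To bound $\beta$, we may suppose $\beta\ge\max\{\eta,n^{-1/2}\}$. Take $g_\omega(x)=(x,\epsilon,\epsilon x)$ and $f(u,a,v)=av-\beta u/2$, smoothly cut off outside $[-4,4]^3$. Every composition with a mixture is linear, and $F(x)=-\beta x/2$.

Write $y_t=(u_t,a_t,v_t)$. By induction, $|v_t|\le1+3\eta/(2\beta)$, so the cutoff is inactive and $d_t=\beta/2+\rho\epsilon_ta_{t-1}$. Let $\mu$ be the empirical mean of $\epsilon$. Then $\mathbb E\mu^2=1/n$, $\mathbb Ea_t^2\le2\beta$ and $\mathbb Ed_t^2\le5\beta$. Hence

$$\mathbb Ex_{t+1}^2\le\mathbb Ex_t^2-\eta\beta\,\mathbb Ex_t+2\eta\sqrt{2\beta/n}+5\eta^2\beta.$$

Summing gives $\mathbb E\bar x\le2\sqrt{2/(n\beta)}+5\eta\le1/2$. Thus $\mathcal E\ge\beta/4$. ∎

### C.2 Hiding a Potential

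Put $\bar\beta=\max\{\beta,n^{-3/4}\}$ and $W=\lfloor n^{-1/16}/\eta\rfloor$.

**Lemma 5.** Suppose $0<\sigma\le n^{-1/2}\log n$ and $\eta\ge\sigma\sqrt{\bar\beta}\log n$. Let $X'\ni0$ be a domain of diameter $O(1)$. Let $\ell_\omega$ be convex, with value, gradient and Hessian $O(1)$ on $X'$. Let $\Psi$ satisfy $|\Psi|=O(\sigma^2)$, $\|\nabla\Psi\|=O(\sigma)$ and $\|\nabla^2\Psi\|=O(1)$ everywhere. All these implied constants are absolute.

Then there is an instance with one extra coordinate $q$ and with $F(q,x)=\mathbb E\ell_\omega(x)$ such that, with high probability,

$$x_{t+1}=\Pi_{X'}\big(x_t-\eta[\nabla\ell_t(x_t)+\lambda_t\nabla\Psi(x_t)]\big),\qquad t\le T. \tag{10}$$

Here $\ell_t$ is the sampled loss, $\lambda_t\in[0,1]$, and any $W$ consecutive $\lambda_t$ have average at least $1/8$.

*Proof.* Let $b=\eta\lceil100+\sigma/\eta\rceil$ and $B=C_2(b/\eta)^2$, where $C_2$ is a large absolute integer. The hypotheses and Lemma 4 give

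$$\beta B\le C/\log^2n,\qquad B\le Cn^{3/4},\qquad \eta B\le Cn^{-1/8}. \tag{11}$$

Fix a smooth 2-Lipschitz function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Put $\varphi(q,x)=\chi(q/b)\Psi(x)$. Since $b\ge\sigma$, its gradient is $O(\sigma)$ and its Hessian is $O(1)$.

Condition on a set $S$ whose two empirical sign means are at most $n^{-1/2}\log n$ in absolute value. This holds with high probability. Let $\mathcal F_t$ be the history through step $t$.

We use the following consequence of Azuma's inequality. If $V_t$ is adapted, $|V_t|\le M$ and $\mathbb E[V_t\mid\mathcal F_{t-B}]=0$, then

$$\Pr\Big(\Big|\sum_t c_tV_t\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2BM^2\sum_tc_t^2}\Big). \tag{12}$$

To obtain it, split the sum into $B$ martingales by residue class, and combine their moment generating functions by Hölder's inequality.

For each algorithm we will establish (10) together with

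$$\mathbb E[\lambda_t\mid\mathcal F_{t-B}]\ge1/4\qquad(t>B). \tag{13}$$

Since $W/B\ge cn^{1/16}$, the claim about averages then follows from (12) and a union bound.

*SCSC.* Let $q\in[-\eta/4,\eta/4]$, and set

$$g_\omega(q,x)=(q,x,\ell_\omega(x),\epsilon q),\qquad f_\nu(q,x,l,v)=\nu q+l+\varphi(v,x).$$

On mixtures, $|v|\le b$ and so $\varphi=0$. This gives Assumption 3 and the formula for $F$.

SCSC tracks the coordinates $(q,x)$ exactly. Hence (10) holds with $\lambda_t=\chi(v_t/b)$. The direction in $q$ is $\nu_t+O(\sigma)$, so the projection gives $q_{t+1}=-\nu_t\eta/4$ exactly. Moreover,

$$v_t=\rho^Bv_{t-B}+\sum_{k=t-B+1}^t\rho^{t-k}(q_k-\rho q_{k-1})\epsilon_k .$$

Every coefficient in the sum has magnitude at most $\eta/2$. Its magnitude is at least $\eta/8$ when $\nu_{k-1}\ne\nu_{k-2}$. By considering disjoint pairs, this happens for at least $B/8$ indices with conditional probability at least $1/2$.

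Given $\mathcal F_{t-B}$ and such outer draws, the Berry–Esseen theorem gives $\Pr(|v_t|\le2b)=O(b/(\eta\sqrt B))$. This is at most $1/2$ for large $C_2$, which proves (13).

*SCGD.* Let $q\in[-4b,4b]$, and set

$$g_\omega(q,x)=(q,x,\ell_\omega(x)+\varphi(q,x)),\qquad f_\nu(q,x,l)=\nu q+l-\varphi(q,x).$$

On mixtures the two copies of $\varphi$ cancel, which again gives Assumption 3 and the formula for $F$. Let $(\hat q_t,\hat x_t)$ be the tracker of $(q_t,x_t)$. Then

$$d_t=(\nu_t,\nabla\ell_t(x_t))+\nabla\varphi(q_t,x_t)-\nabla\varphi(\hat q_t,\hat x_t).$$

In particular, $q_{t+1}=\Pi(q_t-\eta\nu_t+O(\eta\sigma))$.

Compare $q$ with the fair projected random walk on $\eta\mathbb Z\cap[-4b,4b]$, started at the grid point nearest $q_{t-B+1}$. This walk has the uniform stationary law and mixes in $O((b/\eta)^2)$ steps. For large $C_2$, it is within total variation $10^{-3}$ of uniform after $B-1$ steps.

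Couple its signs optimally with the $\nu_k$, and use nonexpansiveness of the projection. Given $\mathcal F_{t-B}$, the Wasserstein-1 distance of $q_t$ from the uniform law is then at most

$$0.008\,b+\eta+C\eta Bn^{-1/2}\log n\le b/8.$$

Here we used $\eta B=b\sqrt{C_2B}$ and (11).

Under the uniform law, $q$ has mean zero and $\chi(q/b)$ has mean at least $1/2$. So (13) holds for $\lambda_t=\chi(q_t/b)$, and also $|\mathbb E[q_t\mid\mathcal F_{t-B}]|\le b/8$.

Finally, $\hat q_t=\sum_s\alpha_{ts}q_s$. The terms with $s\le B$ contribute at most $4b\beta B=o(b)$. Apply (12) to the other terms after centering, using $\sum_s\alpha_{ts}^2\le\beta$. This gives $\Pr(|\hat q_t|>b)\le2e^{-c\log^2n}$. Thus, with high probability, $\nabla\varphi(\hat q_t,\hat x_t)=0$ for all $t\le T$, which gives (10). ∎

**Lemma 6.** Let $\lambda_t$ be as in Lemma 5 and let $k\in\{1,2\}$. Suppose a real sequence satisfies $|u_{t+1}-u_t|\le3\eta\sigma$. Suppose also that, whenever $t\ge t_0$ and $u_t\in(u_{t_0},u_{t_0}+9\sigma)$,

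$$u_{t+1}=u_t+\eta\sigma\big(\tfrac1{32}-k\lambda_t\cos(u_t/\sigma)\big).$$

Then $u_t\le u_{t_0}+9\sigma$ for $t_0\le t\le T$.

*Proof.* The stated interval contains an interval $I$ of length $2\sigma$ on which $\cos(u/\sigma)\ge1/2$. Crossing $I$ requires a run of consecutive steps inside $I$ with net gain at least $\sigma$. Each full block of $W$ such steps gains at most $\eta\sigma W(\frac1{32}-\frac1{16})<0$. The remaining steps gain at most $3\eta\sigma W=o(\sigma)$. So $I$ is never crossed. ∎

### C.3 Proof of Theorem 4(I)

Take $\sigma=64K/\sqrt n$ and $X'=[-1,1]$, with

$$\ell(x)=-\sigma x/32,\qquad \Psi(x)=\sigma^2\sin(x/\sigma).$$

Suppose $\eta\ge\sigma\sqrt{\bar\beta}\log n$. Lemmas 5 and 6 then give an instance with $p=2$ and $d\le4$ on which, with high probability, all $x_t\le9\sigma$. Hence $\mathcal E\ge(1-o(1))\sigma/32>K/\sqrt n$, a contradiction.

By Lemma 4, it follows that

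$$\eta\le Cn^{-3/4}\log n,\qquad T=\tau/\eta\ge cn^{5/4}/\log n. \tag{14}$$

This proves (I). ∎

### C.4 Proof of Theorem 4(II)

Lemma 4 and (14) remain in force. Put $R=n^{-1/4}\log n$.

**Common construction.** Each inner sample carries a uniform label $j\in[n^3]$. Let $A$ range over the $n$-element subsets of $[n^3]$. For a parameter $h\le n^{-1/2}$, use variables $z\in[0,h]^{n^3}$ with $\|z\|\le1$, and $w=(w_A)_A$ in a ball centered at $0$. Set

$$\ell_j(z,w)=-z_j+\tfrac12\sum_{A\not\ni j}w_A^2.$$

The population excess risk is at least $\|w\|^2/4$. It therefore contradicts $\mathcal E\le K/\sqrt n$ if some $w_A$ has time average at least $cR$ with high probability.

Define $\Theta_A(z)=\Theta(\|z-h\mathbf 1_A\|^2/h^2)$. Here $\Theta$ is smooth and nonincreasing, equals $1$ on $[0,1/16]$, and equals $0$ on $[1/4,\infty)$. These bumps have disjoint supports, gradients $O(1/h)$ and Hessians $O(1/h^2)$.

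With high probability the training labels are distinct and form a set $A_*$. If $z$ is supported on $A_*$, then all other bumps vanish near $z$, and the constraint $\|z\|\le1$ holds automatically. If $w$ is supported on the coordinate $A_*$, then every training loss has zero gradient in $w$. Both constructions below preserve these supports. We write $w_t$ for the single active coordinate of $w$.

**Step 1: the hidden potential causes overfitting.** We show that

$$\eta\le Cn^{-3/4}\sqrt{\bar\beta}\,\log^2n. \tag{15}$$

Take $\sigma=h=R/\tau\le Cn^{-3/4}\log n$. It suffices to rule out $\eta\ge\sigma\sqrt{\bar\beta}\log n$, so suppose this holds.

Let $\|w\|\le1$. Add a coordinate $\zeta\in[-1,1]$ with loss $-\sigma\zeta/32$. Apply Lemma 5 to

$$\Psi(z,w,\zeta)=\sigma^2\sum_A\Theta_A(z)\Big(\sin\frac{\zeta-w_A}\sigma-1\Big).$$

The last factor is nonpositive, so $-\nabla_z\Psi$ is a nonnegative multiple of $h\mathbf 1_{A_*}-z$. Each $z_j$ with $j\in A_*$ is therefore nondecreasing. Until it reaches $h$, it gains at least $\eta$ whenever $j$ is drawn.

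By Chernoff's bound, with high probability $z_t=h\mathbf 1_{A_*}$ from time $t_0=\lceil Cn(h/\eta+\log n)\rceil$ onward. By (14), $t_0/T\le C(nR/\tau^2+n\log n/T)=o(1)$.

The coordinates $w_t$ and $\zeta_t$ move by at most $2\eta\sigma$ per step. They stay within $2R$ of zero, so their projections are inactive. The forces of $\Psi$ on them cancel in the sum, which gives

$$w_t+\zeta_t=\eta\sigma(t-1)/32.$$

From time $t_0$ onward, $\zeta_t-w_t$ satisfies Lemma 6 with $k=2$. Hence $\zeta_t-w_t\le3\eta\sigma t_0+9\sigma=o(R)$ for all $t\le T$. The time average of $w_t$ is thus at least $R/128-o(R)$. This contradiction proves (15).

**Step 2: the averaging bias causes overfitting.** We show that $\beta<n^{-3/4}\log^3n$. Suppose not. Then (15) gives $\kappa:=\eta/\beta\le n^{-1/3}$.

*The instance.* Take $h=\eta$ and $\|w\|\le R$, and let $\pi(z)=(h^2\Theta_A(z))_A$. Define

$$g_\omega(z,w)=\big(\ell_j(z,w),\ \epsilon,\ w+\pi(z),\ w,\ \epsilon w\big),$$

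$$f(l,a,q,u,v)=l-\frac aR\,\langle q,v-au\rangle\;\vartheta\Big(\frac{\|(a,q,u,v)\|^2}{R^2}\Big).$$

Here $\vartheta$ is a fixed smooth, compactly supported function equal to $1$ on $[0,100]$. On the support of the cutoff, $(a,q,u,v)=O(R)$. So $f$ has gradient and Hessian $O(1)$. On mixtures $v=au$, so $f=l$ and Assumption 3 holds.

*Initial phase.* With high probability, Hoeffding's inequality gives

$$|a_t|\le\bar a:=5\sqrt{\beta\log n}=o(R)\qquad\text{for all }t\le T.$$

The Jacobian $D\pi$ vanishes at the vertices of the box. So $z_t$ stays at vertices, and $z_j$ jumps to $h$ when $j$ is first drawn. With high probability, $z_t$ first equals $h\mathbf 1_{A_*}$ at a time $t_0\le Cn\log n=o(T)$. Before that time, $w$ and the trackers $q,u,v$ are zero. Afterwards they are supported on the coordinate $A_*$, and we treat them as scalars.

For $t\ge t_0$ put $Y_t=w_t+h^2$, so that $Y_{t_0}=h^2$. While the cutoff is inactive, the increment of $Y_t$ before projection is

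$$I_t=\frac\eta R\big[a_t(\epsilon_t-a_t)q_t+a_t(v_t-a_tu_t)\big]. \tag{16}$$

*Control of the trackers.* By (2),

$$u_t-w_t=\rho(u_{t-1}-w_{t-1})-\rho(1-\theta)(w_t-w_{t-1}),$$

$$v_t-a_tw_t=\rho(v_{t-1}-a_{t-1}w_{t-1})+\rho(\theta\epsilon_t-a_{t-1})(w_t-w_{t-1}).$$

With $V_t=\sum_{k<t}\rho^{t-k}|w_{k+1}-w_k|$, these identities give

$$|v_t-a_tu_t|\le3V_t,\qquad |q_t-Y_t|\le V_t+\rho^{t-t_0}h^2.$$

Let $\delta=4\eta\bar a/R=o(\beta)$. We prove by induction that $Y_t>0$, the cutoff is inactive, and $|I_t|\le\delta Y_t$.

If these statements hold before time $t$, then $0<Y_k\le(1-\delta)^{-(t-k)}Y_t$ for $t_0\le k\le t$. Since $\rho/(1-\delta)\le1-\beta/2$,

$$V_t\le2\delta Y_t/\beta=o(Y_t),\qquad \rho^{t-t_0}h^2\le(1-\beta/2)^{t-t_0}Y_t.$$

Hence $|q_t|\le(2+o(1))Y_t$ and $\|(a_t,q_t,u_t,v_t)\|<10R$. Equation (16) now gives $|I_t|\le\delta Y_t$, which closes the induction. The same estimates yield

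$$\log\Big(1+\frac{I_t}{Y_t}\Big)\ge\frac\eta R\Big[a_t(\epsilon_t-a_t)-\frac{C\kappa\bar a^2}R-C\bar a(1-\beta/2)^{t-t_0}\Big]. \tag{17}$$

*Exponential growth.* We have $\kappa\bar a^2/R=o(\beta)$. The recursion for $a_t$ gives the identity

$$a_t(\epsilon_t-a_t)=\frac\rho{2\beta}(a_t^2-a_{t-1}^2)+\frac{\rho\beta}2(\epsilon_t-a_{t-1})^2,$$

whose last term is at least $\beta/3$.

Sum (17) over any $k$ consecutive steps. The telescoping term contributes $O(\kappa\bar a^2/R)=o(1)$, and the geometric term contributes $O(\kappa\bar a/R)=o(1)$. So, if no projection occurs during these steps, $\log Y$ increases by at least $\eta\beta k/(4R)-o(1)$.

Since $Y_t>0$, projection can occur only at $w=R$. Counting from $t_0$ or from the most recent projection gives

$$Y_t\ge\tfrac12\min\big\{R,\ h^2e^{\eta\beta(t-t_0)/(4R)}\big\}.$$

For $t\ge T/2$, the exponent is at least $\beta\tau/(16R)\ge c\log^2n$. Also $h=\tau/T\ge cn^{-3/2}$. Thus $w_t\ge R/2-h^2$ for these $t$, while $w_t\ge-h^2$ for all $t$. The time average of $w_t$ is at least $R/5$, a contradiction.

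**Conclusion.** Step 2 gives $\bar\beta\le n^{-3/4}\log^3n$. Then (15) gives $\eta\le Cn^{-9/8}\log^{7/2}n$. Since $\tau\ge c\sqrt n$, we obtain $T=\tau/\eta\ge cn^{13/8}/\log^{7/2}n$. ∎
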